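# Necessary and sufficient conditions for local Lipschitz continuity and differentiability of the best approximation operator in vector-valued Chebyshev approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B$ be the operator of best uniform approximation from a finite-dimensional Haar subspace $G$ of $C(X,R^k)$. For finite $X$, Bartelt and Swetits proved that $B$ satisfies a Lipschitz condition at each fixed function, and that it is Gateaux differentiable when the extreme points of the error form a reference. For every compact metric space $X$ and every $f\notin G$, we give necessary and sufficient conditions on the error $f-Bf$ for $B$ to be Lipschitz on a whole neighborhood of $f$, Gateaux differentiable at $f$, or Fréchet differentiable at $f$. For $k\ge2$ we also characterize the Haar subspaces for which $B$ is globally Lipschitz, and we show that both results of Bartelt and Swetits fail whenever $X$ is infinite.

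*Keywords:* Best Chebyshev approximation; Vector-valued approximation; Lipschitz continuity; Gateaux derivative

## 1. Introduction

Let $X$ be a compact metric space and let $\mathcal C=C(X,R^k)$ carry the norm
$$\|f\|=\max_{x\in X}|f(x)|,$$
where $|\cdot|$ is the Euclidean norm. Fix a Haar subspace $G\ne\mathcal C$ of dimension $n\ge1$. Each $f\in\mathcal C$ then has exactly one best approximation $Bf$ in $G$ [19]. Complex approximation is included by taking $k=2$.

Two Lipschitz properties have to be distinguished. Call $B$ *Lipschitz at* $f$ if there is a constant $M$ with
$$\|Bh-Bf\|\le M\|h-f\|\quad\text{for all }h\in\mathcal C,\tag{1}$$
and *Lipschitz near* $f$ if there are a constant $M$ and a neighborhood $\mathcal U$ of $f$ with
$$\|Bh-Bh'\|\le M\|h-h'\|\quad\text{for all }h,h'\in\mathcal U.\tag{2}$$
Since $\|Bh\|\le2\|h\|$, it suffices to check (1) for $h$ close to $f$, so (2) implies (1). As in [2], $B$ is *Gateaux differentiable* at $f$ if the two-sided limit of $(B(f+t\varphi)-Bf)/t$ at $t=0$ exists for every $\varphi\in\mathcal C$.

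The real case $k=1$ is classical. Strong unicity gives (1) [7], and Gateaux differentiability at $f\notin G$ holds exactly when the error has $n+1$ extreme points [15,17]. The operator is globally Lipschitz on a finite set, but not on an interval when $n\ge2$; see [4,8,12], and [9] for recent sharp constants.

For $k\ge2$ one has in general only strong unicity of order 2, and with it a Hölder condition of order $\frac12$ [1]. Blatt [5] proved that strong unicity holds on a dense set of complex functions when $X$ has few isolated points. Bartelt and Swetits treated finite $X$. Their main result in [2, Theorem 16] is that $B$ is Gateaux differentiable and Lipschitz at $f$ if the extreme points of $f-Bf$ form a reference. They also showed that such $f$ are dense and that the hypothesis is necessary for differentiability. In [3] they obtained (1) at every $f$, again for finite $X$.

On a finite set the problem is a smooth convex program. Perturbation theory therefore supplies one-sided directional derivatives [6], and it gives (2) under linear independence or constant rank hypotheses [13,18]. These hypotheses are not necessary (Example 10). Approximation by constants was studied by Ivanshin and Sosov [14].

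Our principal result, Theorem 11, characterizes (2) at every $f\notin G$ by an affine independence condition on the extreme points. Theorem 15 characterizes Gateaux and Fréchet differentiability at every $f\notin G$. On an infinite set the reference hypothesis has to be supplemented by a condition on how quickly the error falls away from its maximum. Theorem 13 shows that this condition always implies (1), which extends [3], and that it is equivalent to (1) when every extreme point lies in a reference. For the remaining $f$ on an infinite $X$ we prove sufficiency only.

It follows that the density theorem of [2] holds on every compact metric $X$, with (2) in place of (1) (Corollary 16). On the other hand, for $k\ge2$ neither [2, Theorem 16] nor the theorem of [3] holds on any infinite $X$ (Corollary 17). Theorem 18 characterizes global Lipschitz continuity for $k\ge2$. For example, complex approximation by polynomials of degree less than $N$ on $N+2$ points is globally Lipschitz precisely when the points do not lie on one circle or line.

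To our knowledge, Theorems 11 and 18 are new for $k\ge2$ even when $X$ is finite. Differentiability in the complex case was also studied by Kovtunets [16]. We have not been able to consult that work, and it may overlap with the complex case of Theorem 15.

## 2. Definitions and preliminaries

Let $m$ be the integer with $mk<n\le(m+1)k$.

**Definition 1** ([19]). $G$ is a *Haar subspace* if no nonzero element of $G$ has more than $m$ zeros, and arbitrary vectors can be interpolated from $G$ at any $m$ distinct points.

The operator $B$ is continuous, and $B(cf+g)=cBf+g$ for real $c$ and $g\in G$. For $e\in\mathcal C$ put $E(e)=\{x:|e(x)|=\|e\|\}$, and define $a_x^e\in G^*$ by
$$a_x^e(g)=\langle e(x),g(x)\rangle.$$
For a real function $\lambda$ on a finite set $S\subset X$ write
$$(\varphi,\chi)_\lambda=\sum_{x\in S}\lambda_x\langle\varphi(x),\chi(x)\rangle .$$

**Definition 2.** Let $S\subset X$ be finite.

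(i) $A(S)$ is the space of *annihilators* on $S$, that is, of functions $w:S\to R^k$ with $\sum_S\langle w(x),g(x)\rangle=0$ for all $g\in G$.

(ii) $S$ is *balanced* for $e$, with *weights* $\lambda$, if $\lambda_x\ge0$, $\sum_S\lambda_x=1$ and $\sum_S\lambda_xa^e_x=0$.

(iii) Let $f\notin G$ and $r=f-Bf$. Then $S$ is a *reference* for $f$ if $S\subset E(r)$, $S$ is balanced for $r$ with positive weights, and the $a^r_x$, $x\in S$, are affinely independent.

Part (iii) is equivalent to the definition in [2]; see [2, Proposition 11]. A reference has at most $n+1$ points, and its weights are unique. The weights of a balanced subset of $E(r)$ form a polytope whose vertices are supported on references. Hence every point that receives a positive weight belongs to a reference.

We use the standard characterization of best approximations.

**Theorem 3** ([10]; see [2, Theorems 8 and 9]). *Let $h\in\mathcal C$, $p\in G$ and $h\ne p$. Then $p=Bh$ if and only if some finite subset of $E(h-p)$ is balanced for $h-p$.*

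Put $q_0=\lfloor n/k\rfloor+1\ge m+1$. Interpolation from $G$ is possible at any $q_0-1$ points. This is part of Definition 1 if $k\nmid n$, and follows from the bound on zeros if $k\mid n$. So a nonzero annihilator is nonzero at $q_0$ or more points. Since $kq_0>n$, every set of $q_0$ points carries one.

In particular, if $S$ is balanced for $e$ with weights $\lambda$ and $e$ has no zero on $S$, then $(\cdot,\cdot)_\lambda$ is an inner product on $G$. If moreover $S\subset E(e)$, then
$$\max_S|e-g|^2\ge\sum_S\lambda_x|e(x)-g(x)|^2=\|e\|^2+(g,g)_\lambda,\qquad g\in G.\tag{3}$$
We also use the familiar expansion of the norm. If $\|e\|=1$, then
$$\|e+t\chi\|=1+t\max_{x\in E(e)}\langle e(x),\chi(x)\rangle+o(t),\qquad t\downarrow0,\tag{4}$$
uniformly for $\chi$ in a compact subset of $\mathcal C$.

The first lemma turns a weighted least squares approximation of one function into the best approximation of a nearby function.

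**Lemma 4.** *Let $p\in G$, let $S$ be balanced for $h-p$, and suppose $s=\min_S|h-p|>0$. Then there is $h'\in\mathcal C$ with $Bh'=p$ and $\|h'-h\|=\|h-p\|-s$.*

**Proof.** Put $e=h-p$ and $e'=se/\max(s,|e|)$. On $S$ we have $|e'|=s=\|e'\|$, and $e'(x)$ is a positive multiple of $e(x)$. So $S$ is balanced for $e'$, and Theorem 3 applies to $h'=p+e'$. □

**Lemma 5.** *Let $e_j\to e\neq0$ in $\mathcal C$. Let $S_j$ have at most $n+1$ points and be balanced for $e_j$ with weights $\lambda^j$. Suppose $\min_{S_j}|e_j|\to\|e\|$.*

(i) *Along a subsequence, $S_j=\{x^j_1,\dots,x^j_q\}$ with $x_i^j\to x_i\in E(e)$, and the weights converge to numbers $\lambda_i$ with $\sum\lambda_ia^e_{x_i}=0$. No isolated point of $X$ occurs twice among the $x_i$.*

(ii) *There is $\gamma>0$ such that $(g,g)_{\lambda^j}\ge\gamma\|g\|^2$ for all $g\in G$ and all large $j$.*

**Proof.** Part (i) follows from compactness. After coincident $x_i$ are merged, the limit is a subset of $E(e)$ balanced for $e$, so the limit form is positive definite on $G$. Every subsequence has a further subsequence of this kind, which gives (ii). □

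The next two results show that any balanced set of at most $n+1$ extreme points can be perturbed into a reference. The method is to differentiate at a point of maximal rank and obtain a subspace invariant under pointwise multiplication. It parallels the argument of Draisma, Eggleston, Pendavingh, Rau and Yuen for amoebas of complex linear spaces [11, Section 2.2].

For $w\in A(S)$ let
$$K(w)=\{g\in G:\langle w(x),g(x)\rangle=0\text{ for all }x\in S\}.$$

**Lemma 6.** *Let $|S|\le n+1$, let $w\in A(S)$ have no zero, and suppose $\tau w\in A(S)$ for a nonconstant $\tau:S\to R$. Then $(z,g)_\tau\ne0$ for some $z\in A(S)$ and $g\in K(w)$.*

**Proof.** The functionals defining $K(w)$ satisfy two independent linear relations, so their rank is at most $n-1$. Since $|S|\ge m+1$, it follows that $K(w)|_S\ne\{0\}$.

Suppose the conclusion fails. For $g\in K(w)$ the function $\tau g$ on $S$ then lies in $A(S)^\perp=G|_S$, and it is pointwise orthogonal to $w$. So multiplication by $\tau$ maps $K(w)|_S$ into itself. This map is symmetric and hence has an eigenvector: $(\tau-c)g=0$ on $S$ for some real $c$ and nonzero $g\in G$.

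As $g$ has at most $m$ zeros, the annihilator $(\tau-c)w$ is nonzero at no more than $m$ points. It therefore vanishes, and $\tau$ is constant, a contradiction. □

**Proposition 7.** *Let $\|f\|=1$ and $0<\varepsilon<1$. Suppose $S$ is balanced for $f$, $|S|\le n+1$, and $|f|\ge1-\varepsilon$ on $S$. Then there is $h$ with $\|h-f\|\le3\varepsilon$, $\|h\|=1$ and $Bh=0$, such that $E(h)=S$ and $S$ is a reference for $h$.*

**Proof.** Let $\lambda$ be weights for $S$, with support $S_0$. Since $|S_0|\ge m+1$, restriction to $S_0$ is injective on $G$. So every functional on $G$ has the form $g\mapsto\sum_{S_0}\langle v(x),g(x)\rangle$. Hence some $w^1\in A(S)$ agrees with $f$ on $S\setminus S_0$. For small $s>0$ the annihilator $\lambda f+sw^1$ belongs to the relatively open set
$$W=\{w\in A(S):\ w(x)\ne0\text{ and }\big|w(x)/|w(x)|-f(x)\big|<2\varepsilon\text{ for }x\in S\}.$$

Choose $w\in W$ for which $\Lambda(w)=\{\tau:\tau w\in A(S)\}$ has least dimension. This space is the kernel of a matrix depending linearly on $w$, and the rank of that matrix is constant near the chosen $w$. Given $\tau\in\Lambda(w)$ and $z\in A(S)$, there is therefore a smooth curve $\tau(s)\in\Lambda(w+sz)$ with $\tau(0)=\tau$. For $g\in K(w)$, differentiating $(w+sz,g)_{\tau(s)}=0$ at $s=0$ gives $(z,g)_\tau=0$. By Lemma 6, $\Lambda(w)$ consists of constants.

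Put $u=w/|w|$. We have shown that the only linear relations among the functionals $g\mapsto\langle u(x),g(x)\rangle$, $x\in S$, have coefficients proportional to $|w(x)|$.

Extend $u-f|_S$ to a continuous function of norm less than $2\varepsilon$ and add it to $f$. Project the values onto the unit ball of $R^k$, which does not increase the distance to $f$. Finally divide by $1+\varepsilon\min(1,\operatorname{dist}(x,S))$. The resulting $h$ equals $u$ on $S$ and has $|h|<1$ elsewhere. Theorem 3 completes the proof. □

We can now state the two conditions used in the paper.

**Definition 8.** Let $f\notin G$, $r=f-Bf$, $E=E(r)$ and $a_x=a_x^r$. Let $E_0$ be the union of all references for $f$, and put
$$K=\{g\in G:a_x(g)=0\text{ for all }x\in E_0\},$$
$$\kappa(x)=\max\{|a_x(g)|:g\in K,\ \|g\|\le1\},\qquad\rho(x)=\|r\|-|r(x)|.$$

**(L)** Whenever $x_1,\dots,x_q$ is a list of $q\le n+1$ points of $E$ in which no isolated point of $X$ is repeated, and $0\in\operatorname{conv}\{a_{x_1},\dots,a_{x_q}\}$, the list $a_{x_1},\dots,a_{x_q}$ is affinely independent.

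**(T)** There are an open set $U\supset E_0$ and a constant $M$ such that $\kappa\le M\rho$ on $U$.

## 3. Main results

**Remark 9.** For finite $X$, condition (L) says that every subset of $E$ which has at most $n+1$ points and contains a reference gives affinely independent functionals. If $X$ has no isolated points, (L) says that every reference has $n+1$ points.

Condition (T) is automatic for finite $X$, with $U=E_0$. It is also automatic when $K=\{0\}$. For $k=1$ we have $q_0=n+1$, so both conditions always hold.

**Example 10.** Let $X$ be finite and let $G$ be the constants. Then $Bf$ is the center of the smallest ball containing the values of $f$, and $a_x$ may be identified with $r(x)$.

(a) Let $k=2$. The values $1,1,-1,i,-i$ have a strongly unique best approximation, but (L) fails. The values $1,1,e^{2\pi i/3},e^{4\pi i/3}$ satisfy (L), although the constant rank condition fails at the two equal values.

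(b) For $k=2$ every injective $f\notin G$ satisfies (L), since three distinct points of a circle are not collinear. For $k=3$ the vertices of a square violate (L), and the failure of (2) can be seen directly. The four points $(\pm1,0,\varepsilon)$, $(0,\pm b,-\varepsilon)$ have center $0$ when $b=1$, and center $(0,0,\varepsilon)$ when $b^2=1-4\varepsilon^2$. Thus the local Lipschitz property stated in [14] for sets of distinct points cannot hold in the sense of (2) in $R^3$.

In all proofs concerning a fixed $f\notin G$ we replace $f$ by $r/\|r\|$, so that $Bf=0$ and $\|f\|=1$. This affects none of the properties considered.

**Theorem 11.** *Let $X$ be a compact metric space, $G$ a Haar subspace of $C(X,R^k)$ and $f\notin G$. Then $B$ is Lipschitz near $f$ if and only if* (L) *holds.*

**Proof.** *Sufficiency.* There are $\eta,\gamma\in(0,1)$ with the following property. If $\|e-f\|\le\eta$, $|S|\le n+1$, $|e|\ge1-\eta$ on $S$, and $S$ is balanced for $e$ with weights $\lambda$, then
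$$(g,g)_\lambda\ge\gamma\|g\|^2\quad(g\in G),\qquad\Big\|\sum_S\tau_xa_x\Big\|\ge2\gamma\sum_S|\tau_x|\quad\text{whenever }\sum_S\tau_x=0.\tag{5}$$
Indeed, a sequence of counterexamples with $\eta,\gamma\to0$ would either contradict Lemma 5(ii) or, by Lemma 5(i), produce a list violating (L). We may take $\eta\le\gamma$. The second inequality then holds for the functionals $a_x^{\bar e}$, with $\gamma$ in place of $2\gamma$, whenever $\|\bar e-f\|\le\eta$.

Fix a reference $S_0$ for $f$. For finite $Y\supset S_0$ let $B_Yh\in G$ be the best approximation to $h$ in the maximum norm $\|\cdot\|_Y$ on $Y$. If $\|h-f\|=\delta$, then $|f-B_Yh|\le1+2\delta$ on $S_0$. So $\|B_Yh\|^2=O(\delta)$ by (3), uniformly in $Y$. Also $\|h-B_Yh\|_Y\ge1-\delta$. Hence there is a ball $\mathcal U$ about $f$ such that
$$\|h-B_Yh-f\|\le\eta,\qquad\|h-B_Yh\|_Y\ge1-\eta$$
for all $h\in\mathcal U$ and all such $Y$.

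Let $h_0,h_1\in\mathcal U$, and let $Y$ be the union of $S_0$ and of references for $h_0$ and $h_1$. By Theorem 3, $B_Yh_i=Bh_i$ for $i=0,1$. For $0\le s\le1$ put
$$h_s=(1-s)h_0+sh_1,\qquad p_s=B_Yh_s,\qquad e_s=h_s-p_s.$$
For $S\subset Y$ with $|S|\le n+1$, let $I_S$ be the set of $s$ such that $S$ is balanced for $e_s$ and $|e_s|=\|e_s\|_Y$ on $S$. These finitely many sets are closed and cover $[0,1]$.

Take $s,s'\in I_S$, with weights $\lambda,\lambda'$. Put
$$\varphi=h_{s'}-h_s,\quad p=p_{s'}-p_s,\quad\tau=\lambda'-\lambda,\quad\bar\lambda=\tfrac12(\lambda+\lambda'),\quad\bar e=\tfrac12(e_s+e_{s'}).$$
The function $\lambda'e_{s'}-\lambda e_s=\tau\bar e+\bar\lambda(\varphi-p)$ is an annihilator, so
$$\sum_S\tau_xa_x^{\bar e}(g)=(p-\varphi,g)_{\bar\lambda},\qquad g\in G.\tag{6}$$
Consequently $\gamma\sum|\tau_x|\le\|p\|+\|\varphi\|$.

The function $\langle\bar e,\varphi-p\rangle=\frac12(|e_{s'}|^2-|e_s|^2)$ is constant on $S$, and $\sum\tau_x=0$. Taking $g=p$ in (6) therefore gives $(p-\varphi,p)_{\bar\lambda}=(\bar e,\varphi)_\tau$. Since $\|\bar e\|\le2$, we obtain
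$$\gamma\|p\|^2\le\|\varphi\|\,\|p\|+2\gamma^{-1}(\|p\|+\|\varphi\|)\|\varphi\|.$$
Thus, with $M$ depending only on $\gamma$,
$$\|p_{s'}-p_s\|\le M|s'-s|\,\|h_1-h_0\|.\tag{7}$$

Each $s\in[0,1]$ has a neighborhood that meets only those $I_S$ which contain $s$. So (7) holds for each $s$ and all $s'$ close to $s$, and hence for $s=0$, $s'=1$. This proves (2). The device of patching estimates along a segment is that of Hager [13].

*Necessity.* Let $x_1,\dots,x_q$ violate (L), and let $\tau^0\in R^q$ be a unit vector with $\sum\tau_i^0=0$ and $\sum\tau^0_ia_{x_i}=0$. Let $\varepsilon$ run through a sequence tending to $0$.

Keep one copy of each point of the list, and replace any further copies by distinct nearby points. This is possible because repeated points are not isolated. We obtain a set $S$ of $q$ points, balanced for $f$, with $|f|\ge1-\varepsilon$ on $S$ and $\|\sum_S\tau^0_xa_x\|\le\varepsilon$.

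Let $h$ be given by Proposition 7, let $\lambda$ be the weights of its reference $S$, and put $b_x=a_x^h$. On $T=\{\tau\in R^S:\sum\tau_x=0\}$ define a linear map $P:T\to G$ by
$$(P\tau,g)_\lambda=\sum_S\tau_xb_x(g),\qquad g\in G.$$
It is injective, since the $b_x$ are affinely independent. Let $\tau$ minimize $(P\tau,P\tau)_\lambda$ on the Euclidean unit sphere of $T$. Call the minimum $\sigma^2$, where $\sigma>0$, and put $p=P\tau$. Then $\|p\|\ge\sigma$. Comparison with $\tau^0$, using Lemma 5(ii), shows that $\sigma=O(\varepsilon)$.

By minimality,
$$\sum_S\tau'_xb_x(p)=(P\tau',P\tau)_\lambda=\sigma^2\sum_S\tau'_x\tau_x\qquad(\tau'\in T).$$
So $b_x(p)-\sigma^2\tau_x$ is constant on $S$, and
$$\max_Sb_x(p)-\min_Sb_x(p)\le2\sigma^2.\tag{8}$$

Now fix $\varepsilon$. For small $s>0$ the weights $\lambda+s\tau$ are positive. Define $p_s\in G$ by $(h-p_s,g)_{\lambda+s\tau}=0$ for all $g\in G$, so that $S$ is balanced for $h-p_s$. From $(p_s,g)_{\lambda+s\tau}=s(p,g)_\lambda$ we get $p_s=sp+O(s^2)$. Since $E(h)=S$, (4) and (8) give
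$$\|h-p_s\|-\min_S|h-p_s|\le2\sigma^2s+o(s).$$
By Lemma 4 there is $h'_s$ with
$$\|h'_s-h\|\le2\sigma^2s+o(s),\qquad\|Bh'_s-Bh\|=\|p_s\|\ge\sigma s+o(s).$$
Any Lipschitz constant for $B$ on a neighborhood of $h$ is therefore at least $1/(2\sigma)$. As $\varepsilon\to0$ we have $h\to f$ and $\sigma\to0$, so (2) fails. □

We turn to condition (T). Choose finitely many references for $f$ whose functionals span the same space as all the $a_x$, $x\in E_0$. One of them may be required to contain any prescribed point of $E_0$. If $J$ is their union and $\lambda$ is the average of their weights, then
$$\lambda>0\text{ on }J,\qquad\sum_J\lambda_xa_x=0,\qquad K^\perp=\operatorname{span}\{a_x:x\in J\}.\tag{9}$$

**Lemma 12.** *Let $Bf=0$ and $\|f\|=1$. Suppose that $E_0=E$ and that* (T) *fails. Let $N>0$, and let $\varphi\in\mathcal C$ be such that $\langle f,\varphi\rangle$ equals a constant $c$ on $E$. Then there are positive $t_j\to0$ and functions $h_j$ with*
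$$\|h_j-f-t_j\varphi\|=o(t_j),\qquad\|Bh_j\|\ge Nt_j.$$

**Proof.** There are points $y_j$ with $\kappa(y_j)>0$ and $\rho(y_j)=o(\kappa(y_j))$. We may assume $y_j\to y$. Then $y\in E=E_0$, so $\kappa(y_j)\to0$. Choose $J$ and $\lambda$ as in (9) with $y\in J$, and note that $y_j\notin J$. Put
$$\theta=\lambda_y/2,\qquad t=t_j=\theta\kappa(y_j)/(N+1+\|\varphi\|).$$
We suppress the index $j$ on $t$ and on the objects $p^0,\tau,\mu,p$ below.

Define $p^0\in K$ by
$$(p^0-t\varphi,g)_\lambda=\theta a_{y_j}(g),\qquad g\in K.$$
Then $p^0=O(t)$. Also $\theta\kappa(y_j)\le\|p^0\|+t\|\varphi\|$, so $\|p^0\|\ge(N+1)t$.

The functional $(p^0-t\varphi,\cdot)_\lambda-\theta(a_{y_j}-a_y)$ vanishes on $K$ and tends to $0$. By (9) it equals $\sum_J\tau_xa_x$ with $\tau\to0$. Obtain $\mu$ from $\lambda+\tau$ by moving the mass $\theta$ from $y$ to $y_j$. For large $j$, $\mu$ is positive on $S=J\cup\{y_j\}$, and $\sum_S\mu_xa_x=(p^0-t\varphi,\cdot)_\lambda$.

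The forms $(\cdot,\cdot)_\mu$ converge to $(\cdot,\cdot)_\lambda$ on the finite-dimensional space spanned by $G$ and $\varphi$. Hence
$$(f+t\varphi-p^0,g)_\mu=(p^0-t\varphi,g)_\lambda-(p^0-t\varphi,g)_\mu=o(t)\|g\|,\qquad g\in G.$$
So the element $p\in G$ defined by $(f+t\varphi-p,g)_\mu=0$ for all $g\in G$ satisfies $p=p^0+o(t)$. The set $S$ is balanced for $f+t\varphi-p$.

Since $p^0/t$ is bounded and lies in $K$, (4) gives $\|f+t\varphi-p\|=1+ct+o(t)$. We also have $|f+t\varphi-p|=1+ct+o(t)$ on $S$. At $y_j$ this uses $\rho(y_j)=o(t)$ and $\kappa(y_j)\to0$. Lemma 4 now gives $h_j$ with $Bh_j=p$ and $\|h_j-f-t\varphi\|=o(t)$. Discard finitely many $j$. □

**Theorem 13.** *Let $X$ be a compact metric space, $G$ a Haar subspace and $f\notin G$.*

(i) *If* (T) *holds, then $B$ is Lipschitz at $f$.*

(ii) *If $E_0=E$ and $B$ is Lipschitz at $f$, then* (T) *holds.*

**Proof.** Part (ii) is Lemma 12 with $\varphi=0$.

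For (i), take $U$ and $M$ from (T), and $J$ and $\lambda$ from (9). We first find $g_1\in K$ with $a_x(g_1)>1$ on the compact set $E\setminus U$. If this set is empty, take $g_1=0$. Otherwise, by separation, it suffices to show that no convex combination $\sum\nu_xa_x$ over $E\setminus U$ vanishes on $K$. If one did, (9) would give $\tau$ with
$$\sum\nu_xa_x+\sum_J(\tau_x+c\lambda_x)a_x=0\quad\text{for every }c.$$
For large $c$ the coefficients on $J$ are positive. Some point of $E\setminus U$ would then lie in a reference, which is impossible.

Let $h=f+\varphi$ with $\delta=\|\varphi\|$ small, and put $p=Bh$. The constants below do not depend on $h$. We have $\|f-p\|\le1+2\delta$. Hence $\|p\|^2=O(\delta)$ by (3), and $a_x(p)\ge-2\delta-2\delta^2$ on $J$. By (9), $a_x(p)=O(\delta)$ on $J$, and so
$$p=p'+O(\delta)\quad\text{with }p'\in K.$$

Let $S$ be a reference for $h$, with weights $\mu$. Then
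$$\sum_S\mu_xa_x(g)=(p-\varphi,g)_\mu,\qquad g\in G.\tag{10}$$
On $S$ we have $|f-p|\ge1-2\delta$. Squaring and using $\rho\le1-|f|^2$ gives a constant $c_1$ with
$$\rho(x)+2a_x(p')\le c_1\delta,\qquad x\in S.\tag{11}$$

For $x\in S\cap U$ and small $\delta$, (T) gives $|a_x(p')|\le M\rho(x)\|p'\|\le\rho(x)/4$. So $\rho(x)$, and with it $\kappa(x)$, is $O(\delta)$ on $S\cap U$.

The compact set $\{x\notin U:a_x(g_1)\le1\}$ misses $E$, while $\max_S\rho\to0$ by (11). So $a_x(g_1)>1$ on $S\setminus U$ for small $\delta$. Taking $g=g_1$ in (10) yields
$$\sum_{S\setminus U}\mu_x=O(\delta+\|p'\|).$$
Now take $g=p'$ in (10). Use $\kappa=O(\delta)$ on $S\cap U$, and $a_x(p')\le c_1\delta/2$ on $S\setminus U$. With Lemma 5(ii) this gives
$$\gamma\|p'\|^2\le(p',p')_\mu\le c_2\,\delta\,(\delta+\|p'\|).$$
Hence $p'$ and $p$ are $O(\delta)$. □

The next lemma gives both obstructions to differentiability that are not covered by Lemma 12. Let $Bf=0$, $\|f\|=1$ and $y\in E$. By Definition 1 some element of $G$ is nonzero at $y$, so we can fix $g\in G$ with
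$$\|g\|=\tfrac12,\qquad g(y)\ne0,\qquad a_y(g)\ge0.$$
Let $V$ be an open neighborhood of $y$ on which $|f|\ge\frac34$ and $|g|\ge\frac12|g(y)|$. Put $\alpha(x)=\|a_x-a_y\|$, so that $0\le\alpha\le2$.

**Lemma 14.** *Let $t_j\downarrow0$, and let $\psi_j:X\to[0,1]$ be continuous and vanish outside $V$. Suppose that $\alpha\le2(1-\psi_j)^2+t_j^2$ on $X$, and that $\psi_j(y_j)=1$ at some point $y_j$ with $\rho(y_j)\le t_j^2$. Then $\|B(f+t_j\psi_j(f+g))\|$ is not $o(t_j)$.*

**Proof.** Write $t,\psi$ for $t_j,\psi_j$, and suppose that the best approximation $p$ is $o(t)$. Put $e=f+t\psi(f+g)-p$ and $\beta=1+a_y(g)\ge1$. Expanding the square gives, uniformly in $x$,
$$|e(x)|^2\le1+2t\psi(x)\big(\beta+\tfrac12\alpha(x)\big)-2a_y(p)+2\alpha(x)\|p\|+O(t^2).$$
Since $\alpha(y_j)\le t^2$ and $\rho(y_j)\le t^2$, we also have
$$|e(y_j)|^2=1+2t\beta-2a_y(p)+O(t^2).$$

Let $x\in E(e)$ and $v=1-\psi(x)$. Comparing the two formulas and using $\psi(x)v\le\frac14$, we get
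$$2tv\le2t\psi(x)v^2+4v^2\|p\|+O(t^2)\le\tfrac12tv+o(t)v+O(t^2).$$
So $v=O(t)$, $\alpha(x)=O(t^2)$, and $x\in V$ for large $j$. It follows that, uniformly on $E(e)$,
$$\langle e(x),g(x)\rangle=(1+t\psi(x))a_x(g)+t\psi(x)|g(x)|^2+o(t)\ge\tfrac14t|g(y)|^2+o(t)>0.$$
No subset of $E(e)$ is then balanced, contrary to Theorem 3. □

**Theorem 15.** *Let $X$ be a compact metric space, $G$ a Haar subspace and $f\notin G$.*

(i) *$B$ is Gateaux differentiable at $f$ if and only if $E$ is a reference and* (T) *holds. In that case, with $\lambda$ the weights of $E$, the derivative $D\varphi$ in the direction $\varphi$ is the unique $p\in G$ such that*
$$\langle r,\varphi-p\rangle\text{ is constant on }E,\qquad(\varphi-p,g)_\lambda=0\quad\text{for all }g\in K.\tag{12}$$

(ii) *$B$ is Fréchet differentiable at $f$ if and only if $E$ is a reference consisting of isolated points of $X$.*

Together with Theorem 13, this shows that the two conclusions of [2, Theorem 16] are equivalent to each other on any compact metric $X$ when $E$ is a reference.

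**Proof.** *Sufficiency.* Let $E$ be a reference and assume (T). If $p$ solves (12) for $\varphi=0$, the common value of the $a_x(p)$ on $E$ is $\sum\lambda_xa_x(p)=0$. Then $p\in K$ and $(p,p)_\lambda=0$, so $p=0$. Thus (12) has at most one solution.

Let $t_j\downarrow0$, and let $\varphi_j$ be bounded in $\mathcal C$ and converge to $\varphi\in\mathcal C$ uniformly on a neighborhood of $E$. We claim that $p_j=B(f+t_j\varphi_j)/t_j$ converges to a solution of (12). The $p_j$ are bounded by Theorem 13, so it is enough to show that any subsequential limit $p$ solves (12).

Put $e_j=f+t_j(\varphi_j-p_j)$. Let $S_j$ be references for $f+t_j\varphi_j$ with weights $\mu^j$, converging as in Lemma 5(i). After merging, the limit weights must be $\lambda$. In particular every point of $E$ is a limit of points of $S_j$.

Put $c(x)=\langle f(x),\varphi(x)-p(x)\rangle$. If $x^j\in S_j$ and $x^j\to x$, then
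$$1-\rho(x^j)+t_jc(x)+o(t_j)=\|e_j\|\ge1+t_j\max_Ec+o(t_j).$$
Hence $c$ is constant on $E$, and $\rho=o(t_j)$ on $S_j$. By (T), $\kappa=o(t_j)$ on $S_j$. For $g\in K$ we conclude that
$$0=t_j^{-1}(e_j,g)_{\mu^j}=o(1)+(\varphi_j-p_j,g)_{\mu^j}\longrightarrow(\varphi-p,g)_\lambda.$$
This proves the claim.

The solution $D\varphi$ of (12) is a linear function of $\varphi|_E$. Applying the claim to the constant sequences $\pm\varphi$ gives Gateaux differentiability.

If the points of $E$ are isolated, (T) holds with $U=E$. Every bounded sequence $\varphi_j$ then has a subsequence converging on the finite open set $E$. So the claim gives $B(f+t\varphi)=tD\varphi+o(t)$ uniformly for $\|\varphi\|\le1$, which is Fréchet differentiability.

*Necessity.* Let $B$ be Gateaux differentiable at $f$. Suppose $S$ is a reference and $y\in E\setminus S$. Take $g,V,\alpha$ as before Lemma 14. Choose a continuous $\psi_0:X\to[0,1]$ that equals $1$ at $y$ and vanishes on $S$ and outside $V$. Put
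$$\psi=\min\big(\psi_0,\,1-\sqrt{\alpha/2}\,\big),\qquad\varphi=\psi(f+g).$$
On $V$ we have $\langle f,f+g\rangle\ge\frac3{16}$ and $|f+g|\le\frac32$. Hence $|f+t\varphi|\le|f|$ on $X$ for $-\frac16\le t<0$. Since $\varphi=0$ on $S$, Theorem 3 gives $B(f+t\varphi)=0$ for these $t$. So the derivative in the direction $\varphi$ is $0$. This contradicts Lemma 14 with $\psi_j=\psi$ and $y_j=y$. Thus $E$ is a reference.

Next, the closed sets
$$F_N=\{\varphi:\|B(f+t\varphi)\|\le Nt\text{ for }0<t\le1\},\qquad N=1,2,\dots,$$
cover $\mathcal C$. By Baire's theorem one of them has an interior point $\varphi$. Adding an element of $G$ to $\varphi$ preserves this, after an increase of $N$. Since the $a_x$, $x\in E$, are affinely independent, we may therefore assume that $\langle f,\varphi\rangle$ is constant on $E$. If (T) failed, Lemma 12 with $N+1$ in place of $N$ would give functions $(h_j-f)/t_j\notin F_N$ converging to $\varphi$. So (T) holds.

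Finally, let $B$ be Fréchet differentiable at $f$. By (i), $E$ is a reference and the derivative is $D$. Suppose $y\in E$ is not isolated, take $g,V,\alpha$ for this $y$, and let $t_j=1/j$. The open set
$$\{x\in V\setminus E:\ \alpha(x)<t_j^2,\ \rho(x)<t_j^2\}$$
is nonempty. Let $\psi_j:X\to[0,1]$ be continuous, vanish outside this set, and attain the value $1$. The functions $\varphi_j=\psi_j(f+g)$ are bounded and vanish on $E$, so $D\varphi_j=0$. Hence $B(f+t_j\varphi_j)=o(t_j)$, contrary to Lemma 14. □

**Corollary 16.** *For every compact metric $X$ and every Haar subspace $G$, there is a dense set of $f\in\mathcal C$ such that $B$ is Gateaux differentiable at $f$ and Lipschitz near $f$. In particular, $B$ is locally Lipschitz on a dense open set.*

**Proof.** It suffices to approximate a function $f$ with $Bf=0$ and $\|f\|=1$. Take a reference for $f$. If all its points are isolated, call it $S$. Otherwise enlarge it to a set $S$ of $n+1$ points by adding points close to one of its non-isolated points. Proposition 7 gives $h$ arbitrarily close to $f$ whose error has the reference $S$ as its extreme set.

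Condition (T) holds for $h$, because either $S$ is open or $K=\{0\}$. A list as in (L) must contain every point of $S$, and in neither case can it contain a repetition. So (L) holds too. Apply Theorems 11 and 15. □

**Corollary 17.** *Let $k\ge2$, let $X$ be an infinite compact metric space, and let $G$ be a Haar subspace. Then there is $f\notin G$ such that $E(f-Bf)$ is a reference, but $B$ is neither Lipschitz at $f$ nor Gateaux differentiable at $f$.*

**Proof.** Choose a set $S$ of $q_0$ points containing a non-isolated point $y$. Let $w\in A(S)$ be nonzero, hence without zeros, and put $u=w/|w|$.

There is $g\in K(w)$ with $\|g\|=1$ and $g(y)\ne0$. If $q_0=1$, any $g\in G$ of norm one will do. If $q_0\ge2$, interpolate a nonzero vector orthogonal to $u(y)$ at $y$, and $0$ at $q_0-2$ other points of $S$, and normalize. Orthogonality at the last point follows because $w$ is an annihilator.

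Choose distinct points $y_j\notin S$ with $y_j\to y$ and $g(y_j)\ne0$. Choose unit vectors $v_j\to u(y)$ with $c_j=|\langle v_j,g(y_j)\rangle|>0$. Put
$$f=u\ \text{ on }S,\qquad f(y_j)=\Big(1-\frac{c_j}{2j}\Big)v_j,$$
and extend $f$ continuously from this closed set so that $|f|<1$ elsewhere.

Then $Bf=0$, and $E(f)=S$ is a minimal balanced set, hence a reference. Since $\kappa(y_j)\ge c_j/2=j\rho(y_j)$, condition (T) fails. Apply Theorems 13 and 15. □

We now consider Lipschitz continuity on the whole space. By homogeneity, this is the same as (2) at a function $f\in G$.

**Theorem 18.** *Let $X$ be a compact metric space, $k\ge2$, and $G$ an $n$-dimensional Haar subspace. The following are equivalent.*

(i) *$B$ is Lipschitz on $\mathcal C$.*

(ii) *$B$ is uniformly continuous on $\mathcal C$.*

(iii) *If $|S|\le n+1$, $w\in A(S)$ has no zero, and $\tau:S\to R$ satisfies $\tau w\in A(S)$, then $\tau$ is constant.*

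*These conditions imply $|X|\le n$. If they fail, there are a nonzero $p\in G$ and bounded families $f_\varepsilon,h_\varepsilon$ such that, as $\varepsilon\downarrow0$,*
$$\|h_\varepsilon-f_\varepsilon\|=O(\varepsilon^2),\qquad Bh_\varepsilon-Bf_\varepsilon=\varepsilon p.\tag{13}$$

**Proof.** We first show that (iii) fails when $|X|\ge n+1$. If $2q_0\le n+1$, take nonzero annihilators $w',w''$ on two disjoint sets of $q_0$ points. Otherwise $k=2$, $n$ is even and $2q_0-1=n+1$. In that case take two sets of $q_0$ points with a single common point $y$. On each of them the annihilators form a plane on which evaluation at $y$ is injective, so we can choose $w'(y)=w''(y)\ne0$. In both cases $w=w'+w''$ has no zero on the union, and $w'=\tau w$ with $\tau$ nonconstant.

Now assume (iii), so that $X$ is finite. Suppose (L) fails for some $f\notin G$. Then some $S\subset E$ with $|S|\le n+1$ carries weights $\lambda$ and a nonzero $\nu$ with $\sum\nu_x=0$ and $\sum\nu_xa_x=0$. Shrink $S$ to the union of their supports, and choose $s$ so that $\lambda+s\nu$ has no zero on $S$. Then $w=(\lambda+s\nu)r$ and $\tau=\nu/(\lambda+s\nu)$ contradict (iii).

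By Theorem 11, $B$ is therefore Lipschitz near each point of the compact set $\{e:Be=0,\ \|e\|=1\}$, and one constant serves for all these points. Since $B(ce+g)=cBe+g$, the same constant serves near every point outside $G$. A segment either lies in $G$, where $B$ is the identity, or meets $G$ at most once. As $B$ is continuous, (i) follows. Clearly (i) implies (ii).

It remains to prove (13) when (iii) fails, since the pairs $f_\varepsilon/\varepsilon$, $h_\varepsilon/\varepsilon$ then violate (ii). Let $S,w,\tau$ violate (iii). Adding a constant, we may assume $\tau>0$. Put $u=w/|w|$ and $\mu=\tau|w|$. Take $z$ from Lemma 6, and let $v(x)$ be the component of $z(x)/|w(x)|$ orthogonal to $u(x)$. Define $p\in K(w)$ by
$$(p,g)_\mu=(v,g)_\mu,\qquad g\in K(w).$$
The right side equals $(z,g)_\tau$, so $p\ne0$.

The functional $(p-v,\cdot)_\mu$ vanishes on $K(w)$, and hence equals $(u,\cdot)_\nu$ on $G$ for some real function $\nu$ on $S$. Thus $z'=\mu(v-p)+\nu u$ belongs to $A(S)$. The annihilators $w+\varepsilon z$ and $\mu u+\varepsilon z'$ have the pointwise unit directions
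$$u_\varepsilon=u+\varepsilon v+O(\varepsilon^2),\qquad u'_\varepsilon=u+\varepsilon(v-p)+O(\varepsilon^2).$$

For $x\in S$ choose continuous $\psi_x:X\to[0,1]$, with disjoint supports, such that $\psi_x(x)=1$ and $|p-p(x)|\le\varepsilon$ on the support of $\psi_x$. Put
$$f_\varepsilon=\sum_S\psi_x\,u_\varepsilon(x),\qquad F_\varepsilon=\sum_S\psi_x\,\big(u'_\varepsilon(x)+\varepsilon p(x)\big).$$
Then $Bf_\varepsilon=0$ and $\|F_\varepsilon-f_\varepsilon\|=O(\varepsilon^2)$. The function $F_\varepsilon-\varepsilon p$ equals $u'_\varepsilon$ on $S$, and its norm is at most $1+\varepsilon^2$ once $\varepsilon\|p\|\le1$. Lemma 4 gives $h_\varepsilon$ with $Bh_\varepsilon=\varepsilon p$ and $\|h_\varepsilon-F_\varepsilon\|\le\varepsilon^2$. □

**Remark 19.** For finite $X$, the weights of all references lie in the compact set $\{|w|:w\in A(X),\ \sum|w(x)|=1\}$, and each member of this set defines an inner product on $G$. So (3) gives a single $\gamma>0$ with
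$$\gamma\|Bh-Bf\|^2\le4\|h-f\|\,(\|f\|+\|h-f\|)\qquad(f,h\in\mathcal C).$$
In view of (13), for finite $X$ and $k\ge2$ the best Hölder exponent of $B$ on the unit ball is either $1$ or $\frac12$, according as (iii) holds or fails.

For complex polynomials, condition (iii) takes a geometric form.

**Corollary 20.** *Let $N\ge1$, let $X$ be a compact subset of the complex plane with more than $N$ points, and let $G$ be the complex polynomials of degree less than $N$. Then $B$ fails to be globally Lipschitz if and only if some $S\subset X$ with $|S|\le2N+1$ is mapped into $R\cup\{\infty\}$ by a nonconstant rational function of degree at most $|S|-N-1$. In particular, if $|X|=N+2$, then $B$ is globally Lipschitz if and only if $X$ lies on no circle or line.*

**Proof.** Here $k=2$ and $n=2N$. Put $\omega(\zeta)=\prod_{x\in S}(\zeta-x)$. By the formula for divided differences and a dimension count, $w\in A(S)$ if and only if $\overline w=P/\omega'$ on $S$ for a polynomial $P$ of degree at most $|S|-N-1$.

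If $w$ and $\tau w$ violate Theorem 18(iii) and correspond to $P$ and $Q$, then $Q/P$ equals $\tau$ on $S$ and is a rational function of the stated kind.

Conversely, given such a rational function, compose it with a real Möbius map to make it finite on $S$, and write it as $Q/P$ in lowest terms. Then $P$ has no zero on $S$. The real function $\tau=Q/P$ is not constant on $S$, because its degree is less than $|S|$. So Theorem 18(iii) fails.

When $|X|=N+2$, the only possibility is $S=X$ with a rational function of degree one. The preimages of $R\cup\{\infty\}$ under such functions are exactly the circles and lines. □
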